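# Learning Mirror Theory without Morpheme Boundaries

Claude

*Autonomous unpublished manuscript*

## 1. Mirror Theory

In the syntactic theory of (Brody, 1997), a word is a chain of heads, each the complement of the next, which is pronounced as a unit. Kobele, Collier, Taylor and Stabler (2002) study a formal version of the theory, and show that its rigid grammars are identifiable in the limit from dependency structures. Their learner is handed the morphemes, since every vertex of a dependency structure is labelled with its string.

We ask how much of this segmentation can be withheld. The alphabet is fixed, but neither the number nor the length of the morphemes is bounded. The learner still sees the whole unlabelled structure, with its arcs, surface order and suffix marks. The line falls at the word.

- If only the string of the whole sentence is given, rigid grammars are not identifiable. This holds even without movement and over one letter (Theorem 1).
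- If the string of each word is given, with no boundaries inside it, they are identifiable by a computable learner. So are grammars with any fixed bound on homophony (Theorem 2).
- With word boundaries, over two letters, the worst-case number of mind changes is a tower of exponentials. For targets with at most $k$ pending movement features and morphemes of length $O(k)$, its height is at least $k+2$ for every learner, and at most $k+\log^*k+O(1)$ for ours (Theorems 2 and 3).
- With word boundaries, no computable function of the target bounds the size of the examples needed, even without movement (Theorem 4).

### 1.1. Grammars

We use the formalism of (Kobele et al., 2002), which is modelled on (Stabler, 1997).

**Definition 1.** A *mirror theoretic grammar* (MTG) over a finite alphabet $\Sigma$ is a finite set of lexical items $u::\varphi$, each marked *strong* or *weak*. The string $u\in\Sigma^*$ is the item's *morpheme*. The feature sequence $\varphi$ consists, in order, of

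1. at most one complement selector ${=}b$,
2. at most one specifier selector $b{=}$ or licensor $+b$,
3. exactly one category $b$, and
4. any number of licensees $-b$.

In each case $b$ is the *name* of the feature. The start category is $T$. A grammar is *$h$-valued* if no morpheme belongs to more than $h$ items, and *rigid* if it is 1-valued. It is *movement-free* if it has no licensors or licensees.

An *expression* is a binary tree whose nodes are occurrences of items, each carrying its unchecked features. Left children are specifiers and right children are complements. A *word* is a maximal chain of nodes linked by the complement relation. Items are one-node expressions, and the other expressions are built by three operations. Each deletes the two features that trigger it.

- **cmerge.** If the roots of $e$ and $e'$ have first features ${=}b$ and $b$, then $e'$ becomes the complement of the root of $e$.
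- **smerge.** If they have first features $b{=}$ and $b$, then $e'$ becomes the specifier of the root of $e$.
- **move.** Suppose the root has first feature $+b$, exactly one node has first feature $-b$, and that node is outside the root's word. Then the subtree at the top of that node's word becomes the specifier of the root.

A word is pronounced contiguously, from its lowest node to its highest. Its place in the sentence is the in-order position of its highest strong node, or of its lowest node if none is strong. In all our examples every item is strong.

### 1.2. Derivations

A derivation is *complete* if the only feature left is $T$, at the root. An item is *useful* if it occurs in a complete derivation. A *phrase* is an expression whose root has a category as its first feature, and the licensees left in a phrase are *pending*. Each occurrence $v$ of an item in a complete derivation is the root of exactly one phrase $P(v)$ of that derivation.

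The *type* of an expression consists of the root's feature sequence and the multiset of nonempty feature sequences on the other nodes. Each of the latter is marked for whether its node lies in the root's word.

**Lemma 1.** If the subderivation of a phrase in a complete derivation is replaced by a derivation of a phrase of the same type, the result is a complete derivation.

*Proof.* An item fills each of its two child positions at most once, so the position that an operation needs is always free. Moreover, *move* only relocates whole words other than the root's. Hence the types of the arguments determine whether an operation applies, and the type of its result. They also determine completeness. □

## 2. Learning

The usual way to withhold information from a grammar learner is due to Kanazawa (1998). One shows that a class has finite elasticity, and that each impoverished datum comes from finitely many rich ones. The argument needs a vocabulary that is fixed in advance. Related results bound the number of rules (Shinohara, 1994). The closest result we know on unknown segmentation is that of Yokomori (1995), for automata whose edges carry strings. There, distinct edges begin with distinct letters, so the alphabet bounds the number of edges. No such bound holds here. Indeed, every finite set of one-morpheme sentences has a rigid grammar, so our classes have infinite elasticity.

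On the negative side, limit points are known for rigid Lambek grammars learned from strings (Foret and Le Nir, 2002; Béchet and Foret, 2003). Those learners have the segmentation and lack the structure, which is the reverse of our situation. Our examples shift letters between morphemes, as weight pushing does in transducers (Mohri, 1997), and one of them uses nested counters in the manner of (Stockmeyer, 1974).

### 2.1. Dependency Structures

The *skeleton* of a complete derivation has a vertex for each occurrence of an item. For each checked pair of features it has an arc, from the selector or licensor to the category or licensee. It also records the surface order, and marks as *suffixes* the vertices that took a complement. It thus shows which vertices form a word: a non-suffix together with the run of suffixes after it. The dependency structures of (Kobele et al., 2002) are skeletons with a morpheme on every vertex.

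**Definition 2.** The *w-structure* of a complete derivation is its skeleton together with the string of each word. Its *u-structure* is its skeleton together with the string of the whole utterance. We write $w(G)$ and $u(G)$ for the sets of these structures generated by $G$, up to isomorphism.

Given *John sleep-s*, for example, the learner of w-structures knows that *sleeps* realizes two vertices, but not where the second begins. The learner of u-structures hears only *Johnsleeps*.

Let $w_n(G)$ be the set of members of $w(G)$ with at most $n$ vertices. It is finite and computable from $G$ and $n$, so membership in $w(G)$ is decidable.

**Definition 3.** The *rate* of a w-structure is the least integer $c\ge1$ such that every word with $m$ vertices has at most $cm$ letters. The *width* of a complete derivation is the largest number of licensees pending in any of its phrases.

**Lemma 2.** The width of a complete derivation can be computed from its skeleton. Rate and width are bounded on each $w(G)$.

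*Proof.* The nodes of $P(v)$ are the vertices reachable from $v$. If $v$ is not the root of the sentence, one arc enters this set to check the category of $v$, and one enters it for each pending licensee. No other arcs enter it. At the root nothing is pending. This gives the width.

If two nodes of a phrase have the same first feature $-b$, neither can ever be checked. So in a complete derivation the number of nodes of a phrase that carry licensees is at most one more than the number of names, and the width is bounded. The rate is bounded in terms of the longest morpheme. □

The rate and width of a nonempty language $w(G)$ are the maxima over its members.

### 2.2. Identification

We follow (Gold, 1967). A *text* for a nonempty set $L$ of structures is an infinite sequence whose range is $L$. A *learner* maps finite sequences to grammars, and need not be computable. It *identifies* $L$ if on every text for $L$ its guesses are eventually one fixed grammar for $L$. A *mind change* is a guess that differs from the preceding one. The following argument is standard.

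**Lemma 3.** Suppose a learner identifies each member of a chain $L_1\subsetneq L_2\subsetneq\cdots$ of nonempty subsets of $L$.

1. If the chain has $M$ members, the learner makes at least $M-1$ mind changes on some text for $L$.
2. If the chain is infinite and its union is $L$, the learner does not identify $L$.

*Proof.* Any finite sequence from $L_i$ can be continued to a text for $L_i$. So it has a finite extension within $L_i$ on which the learner guesses $L_i$. For (1), make such extensions for $i=1,\dots,M$, and then enumerate $L$. For (2), alternate between appending the next element of $L$ and making such an extension, for a new and larger $i$ such that $L_i$ contains everything presented so far. □

One limitation is immediate: the learner must be told something about the inside of a word. The grammar $\{a::T,\ aa::{=}T\ T\}$ generates the one-word sentences $a^{2i+1}$, and any finite set of these has a rigid grammar of bare stems. If each word were collapsed to one vertex, Lemma 3 would therefore exclude identification. We keep all the vertices from now on.

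### 2.3. Without Word Boundaries

**Theorem 1.** No learner identifies all the languages $u(G)$, for $G$ a rigid, movement-free MTG over $\{a\}$.

*Proof.* Let $G$ consist of the three items

$$a^{31}::b,\qquad a^{10}::{=}b\ \ b{=}\ \ b,\qquad a^{13}::{=}b\ \ T.$$

A phrase of category $b$ has the shape of a full binary tree $\tau$, and every such tree occurs. Its length in letters is $\|\tau\|=31l+10(l-1)$, where $l$ is the number of leaves. The corresponding sentence has $\|\tau\|+13$ letters.

Let $\delta(\tau)$ be the distance from the root of $\tau$ to a nearest leaf. For each $N\ge1$ we build a rigid grammar $G_N$ that generates exactly those members of $u(G)$ in which every subtree has $\delta\le N$. It computes $\delta$ in its categories. This needs many distinct morphemes, which we obtain by borrowing letters from lower nodes.

Besides $T$, the categories are $[i,r]$, for $0\le i\le N$ and $r\in\{0,1,4\}$. Put

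$$\kappa(i,r)=13(2^i+i+1)+r,\qquad 
\rho(i,j)=\begin{cases}0&\text{if } i=j,\\ 1&\text{if } i<j,\\ 4&\text{if } i>j.\end{cases}$$

Let $r$ range over $\{0,1,4\}$ and $i,j$ over $\{0,\dots,N\}$, and abbreviate $\rho=\rho(i,j)$ and $m=\min(i,j)+1$. The items of $G_N$ are as follows, with branching items included only when $m\le N$.

| kind | length of morpheme | features |
|---|---|---|
| leaf | $31-\kappa(0,r)$ | $[0,r]$ |
| branching | $10+\kappa(i,\rho)+\kappa(j,\rho)-\kappa(m,r)$ | ${=}[i,\rho]\ \ [j,\rho]{=}\ \ [m,r]$ |
| root | $13+\kappa(i,0)$ | ${=}[i,0]\ \ T$ |

*The grammar is rigid.* The leaf lengths are $5$, $4$ and $1$. The root lengths are distinct positive multiples of $13$. With $x=\max(i,j)$ and $y=\min(i,j)$, a branching item has length

$$13(2^x-2^y+x)+(10+2\rho-r).$$

As $(\rho,r)$ ranges over its nine values, the last summand takes the values $10,9,6,12,11,8,18,17,14$. These are at least $6$, and they are nonzero and pairwise distinct modulo $13$. So the length of a branching item differs from those of the other two kinds, and it determines $\rho$, $r$ and $2^x-2^y+x$.

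If $\rho=0$, this last number is $x=i=j$. Otherwise $y<x$, and the number lies in $[2^{x-1}+x,\ 2^x+x-1]$. These intervals are disjoint for distinct $x$, so $x$ is determined, and then so is $y$. Finally, $\rho$ tells which of them is $i$.

*The grammar generates the intended language.* By induction on $\tau$, there is a phrase of shape $\tau$ and category $[i,r]$ iff $\delta(\tau)=i$ and every subtree of $\tau$ has $\delta\le N$. In the induction step the two daughters take $\rho(i,j)$ as their second coordinate, which they may do because that coordinate is unconstrained.

The same induction shows that such a phrase has $\|\tau\|-\kappa(i,r)$ letters. The root item brings the total to $\|\tau\|+13$. The skeleton depends only on $\tau$, so the resulting u-structure is the one that $G$ assigns to $\tau$.

Thus $u(G_N)\subseteq u(G_{N+1})$, and the perfect binary tree of height $N+1$ shows that the inclusion is proper. The union of the chain is $u(G)$. Apply Lemma 3. □

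### 2.4. With Word Boundaries

The long morphemes of $G_N$ are paid for by short ones spread over a branching tree. Word boundaries force the payment to be made within one word, and a word of mirror theory is a path. We show that this bounds the length of morphemes. The difficulty is movement. A pending licensee can carry information past arbitrarily many short morphemes, so a word cannot simply be shortened whenever a morpheme repeats.

Fix $h$ and $\Sigma$. Constants hidden by $O(\cdot)$ depend only on these. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(i+1)=2^{\mathrm{tow}(i)}$, and let $\log^*x$ be the least $i$ with $\mathrm{tow}(i)\ge x$. An $h$-valued grammar has at most

$$\nu(x)=h(|\Sigma|+1)^x$$

items whose morphemes have length at most $x$.

**Lemma 4.** There is a computable function $B(c,k)\le\mathrm{tow}(k+\log^*(c+k)+O(1))$ with the following property. If $G$ is $h$-valued and $w(G)$ has rate at most $c$ and width at most $k$, then every useful item of $G$ has a morpheme of length at most $B(c,k)$.

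*Proof.* Let $\ell$ be a useful item. Among all words that contain $\ell$, in all complete derivations, choose one with the fewest nodes. List its nodes from the bottom up as $v_1,\dots,v_m$, with $v_p$ an occurrence of $\ell$. Let $\theta_i$ be the type of $P(v_i)$.

Suppose $\theta_i=\theta_j$, where $i<j<p$ or $p\le i<j$. By Lemma 1 we could replace $P(v_j)$ by $P(v_i)$, and obtain a shorter word containing $\ell$. Hence **each type occurs at most twice** among $\theta_1,\dots,\theta_m$.

Call an occurrence of a licensee in the derivation a *token*. A token *covers* an interval $J\subseteq\{1,\dots,m\}$ if it is pending in $P(v_i)$ for every $i\in J$. The *cost* of $J$ is the total length of the morphemes at its positions. For integers $c'\ge1$ define

$$t_0(c')=1,\qquad t_{r+1}(c')=\bigl(4n(3n+3k+1)^k+1\bigr)\,t,$$

where $t=t_r(2c')$ and $n=\nu(2c't)$.

*Claim.* Let $0\le r\le k+1$ and $c'\ge1$. If $J$ is covered by at least $k+1-r$ tokens and has cost at most $c'|J|$, then $|J|<t_r(c')$.

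For $r=0$ the interval is empty, since the width is at most $k$. Assume the claim for some $r\le k$ and all $c'$. Let $J$ have cost at most $c'|J|$, and let $X$ be a set of $k-r$ tokens covering it. With $t$ and $n$ as above, cut $J$ into $g=\lfloor|J|/t\rfloor$ consecutive blocks of length $t$ and a remainder. Call a block *cheap* if its cost is at most $2c't$. The cost of $J$ is less than $c'(g+1)t$, so fewer than $(g+1)/2$ blocks are not cheap. Thus at least $g/2$ blocks are cheap.

Consider a cheap block, with first position $i$. It has length $t_r(2c')$, so by the induction hypothesis no token outside $X$ covers it. A token outside $X$ that is pending in $P(v_i)$ must therefore be checked by the licensor of some $v_j$ in the same block. The morphemes of that $v_j$ and of $v_i$ have length at most $2c't$, and the grammar has at most $n$ items with morphemes that short.

Consequently the category in $\theta_i$ comes from a set of at most $n$ categories. Its licensee names come from a set of at most $n+k$ names, those of the licensors of short items and those of the tokens in $X$. Both sets are the same for all cheap blocks.

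To specify $\theta_i$ given its category, list the pending licensees node by node, beginning with the root. Give each one of three marks: first on a non-root node of the root's word, first on a node outside that word, or neither. The list has length at most $k$, so there are at most $(3n+3k+1)^k$ lists. Since each type occurs at most twice,

$$g/2\le 2n(3n+3k+1)^k.$$

Hence $|J|<(g+1)t\le t_{r+1}(c')$, which proves the claim.

The whole word has cost at most $cm$. The claim for $r=k+1$ gives $m<t_{k+1}(c)$, so we may take $B(c,k)=c\,t_{k+1}(c)$.

It remains to estimate $B$. The recursion gives $\log_2t_{r+1}(c')\le A(k+1)^2c'\,t_r(2c')$ for an integer constant $A\ge2$. Put $\alpha=A(k+1)^22^kc$ and $y_r=2\alpha\,t_r(2^{k+1-r}c)$. Then $y_0=2\alpha$, and for $r\le k$,

$$y_{r+1}\le2\alpha\cdot2^{y_r/2}\le2^{y_r}.$$

So $B(c,k)\le y_{k+1}\le\mathrm{tow}(k+1+\log^*2\alpha)$. Finally, $\log^*2\alpha\le\log^*(c+k)+O(1)$. □

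**Corollary 1.** From $c$ and $k$ one can compute a finite list $\mathcal H(c,k)$ of $h$-valued grammars that contains a grammar for every language $w(G)$ of rate at most $c$ and width at most $k$, with $G$ $h$-valued. Its size is at most $\mathrm{tow}(k+\log^*(c+k)+O(1))$.

*Proof.* Delete the useless items of $G$. At most $\nu(B(c,k))$ items remain. Each has at most $k+3$ features, because all its licensees are pending in its own phrase. After renaming, the names come from a fixed set of size $(k+3)\nu(B(c,k))+1$. List all $h$-valued grammars within these bounds. Their number is at most doubly exponential in $B(c,k)+k$. □

**Theorem 2.** For every $h$ and $\Sigma$, a computable learner with $h$-valued guesses identifies all the languages $w(G)$, for $G$ an $h$-valued MTG over $\Sigma$. On a language of rate $c$ and width $k$ it makes at most $\mathrm{tow}(k+\log^*(c+k)+O(1))$ mind changes. It is not given $c$ or $k$.

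*Proof.* On input $d_1,\dots,d_n$ the learner proceeds as follows.

1. Compute the greatest rate $c_n$ and the greatest width $k_n$ among the $d_i$.
2. Keep those $H\in\mathcal H(c_n,k_n)$ for which $w(H)$ contains all the $d_i$.
3. Output the first of them for which $w_n(H)$ is minimal under inclusion. If none was kept, output the empty grammar.

On a text for $L=w(G)$, the numbers $c_n$ and $k_n$ increase to $c$ and $k$. So the pair $(c_n,k_n)$ takes at most $c+k$ values. While it is constant, the guess depends only on the truth values of the statements "$w(H)$ contains the data" and "$w_n(H)\subseteq w_n(H')$", for $H,H'$ in the current list. Each statement can change only from true to false. A list of size $S$ therefore accounts for at most $S+S^2$ mind changes, and Corollary 1 gives the bound.

Eventually the two statements are equivalent to $L\subseteq w(H)$ and $w(H)\subseteq w(H')$ respectively. The list $\mathcal H(c,k)$ contains a grammar for $L$, so from then on the minimal candidates are exactly its grammars for $L$. □

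### 2.5. Mind Changes

The proof of Lemma 4 spends one exponential on each pending licensee. No learner can avoid this.

**Theorem 3.** For each $k\ge1$ there is a rigid MTG $G_k$ over $\{0,1\}$, with $2^{O(k)}$ items, morphemes of length at most $10k+14$ and width at most $k$, that has the following property. Every learner that identifies the w-languages of the rigid MTGs over $\{0,1\}$ makes at least $\mathrm{tow}(k+2)$ mind changes on some text for $w(G_k)$.

*Proof.* We construct $G_k$ together with grammars $H_Y$ whose languages form a long chain inside $w(G_k)$. Define

$$x_1=2,\qquad N_0=1,\qquad N_r=2^{x_r},\qquad x_{r+1}=N_rx_r/2\qquad(r\ge1).$$

By induction $x_r\ge\mathrm{tow}(r)$. Let $Y$ be a nonempty set of binary strings of length $4x_{k+1}$, and abbreviate $e_r=b_{r,N_r}$. In the table, $1\le r\le k$, $0\le j<N_r$ and $y\in Y$.

| role | features in $G_k$ | features in $H_Y$ | change to the morpheme in $H_Y$ |
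|---|---|---|---|
| stem | $b_k$ | $b_{k,0}$ | none |
| end | ${=}b_k\ \ T$ | ${=}e_k\ \ T$ | append $y$ |
| tick | ${=}b_0\ \ b_0$ | ${=}b_{0,0}\ \ e_0$ | delete the last 8 letters |
| pin$_r$ | $p_r\ \ {-g_r}$ | $p_r\ \ {-g_r}$ | none |
| open$_r$ | $p_r{=}\ \ b_{r-1}$ | $p_r{=}\ \ b_{r-1,0}$ | none |
| call$_r$ | ${=}b_r\ \ m_r{=}\ \ b_{r-1}$ | ${=}b_{r,j}\ \ m_{r,j}{=}\ \ b_{r-1,0}$ | append $j$, in $x_r$ bits |
| ret$_r$ | ${=}b_{r-1}\ \ {+f_r}\ \ b_r$ | ${=}e_{r-1}\ \ {+f_{r,j}}\ \ b_{r,j+1}$ | append $j$, in $x_r$ bits |
| tag$_r$ | ${=}b_{r-1}\ \ {+g_r}\ \ m_r\ \ {-f_r}$ | ${=}e_{r-1}\ \ {+g_r}\ \ m_{r,j}\ \ {-f_{r,j}}$ | append $j$, in $4x_r$ bits |

There are $q=5k+3$ roles. Number them, and give role $i$ the *standard length* $q+8+i$. For each role, $G_k$ has one item for every binary string of the standard length. It is rigid and has the stated size.

The grammar $H_Y$ has one item for each role and each value of $j$ or $y$ in that role's row. We write $\mathrm{call}_{r,j}$, $\mathrm{end}_y$ and so on. The morpheme of an item in role $i$ is obtained from $1^i0^{q+8}$, which has the standard length, by the change in the last column. Its first $q$ letters determine the role, and the appended letters determine $j$ or $y$. So $H_Y$ is rigid.

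*Pending licensees.* The following invariant holds for phrases of $G_k$, by a direct induction over the eight rows.

- In a phrase of category $p_r$ or $m_r$, only the root's own licensee is pending. In one of category $T$, nothing is pending.
- In a phrase of category $b_r$, the pending licensees are either $-f_{r+1},\dots,-f_k$, or else $-f_{r+1},\dots,-f_{R-1},-g_R$ for some $R$ with $r<R\le k$. They lie on distinct nodes outside the root's word.

Hence the width is at most $k$. Erasing second subscripts turns the feature sequences of $H_Y$ into those of $G_k$. By induction it also turns derivations into derivations, since the invariant supplies the uniqueness condition on *move*. So the invariant also holds for $H_Y$, up to second subscripts.

*The words of $H_Y$.* Define sequences of items, read from the bottom of a word upwards, by

$$\mathrm{Run}_0=\mathrm{tick},\qquad \mathrm{Run}_r=\prod_{j=0}^{N_r-1}\bigl(\mathrm{call}_{r,j}\ \ \mathrm{Run}_{r-1}\ \ \mathrm{ret}_{r,j}\bigr).$$

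We claim that in a complete derivation a node of category $b_{r,0}$ is followed in its word by $\mathrm{Run}_r$, after which the category is $e_r$ and the same licensees are pending as before. For $r=0$, only tick selects $b_{0,0}$.

For $r\ge1$ and $j<N_r$, only $\mathrm{call}_{r,j}$ selects $b_{r,j}$. Its specifier adds the licensee $-f_{r,j}$, and by induction $\mathrm{Run}_{r-1}$ follows. By the invariant, $-f_{r,j}$ is now the only pending licensee with first subscript $r$. So among the items selecting $e_{r-1}$, only $\mathrm{ret}_{r,j}$ can check its licensor. This leads to category $b_{r,j+1}$, and the claim follows.

A word must begin with pin, open or stem. After $\mathrm{open}_r\ \mathrm{Run}_{r-1}$ only $-g_r$ is pending, so the next item is some $\mathrm{tag}_{r,j}$. The categories $p_r$, $m_{r,j}$ and $T$ are never selected as complements. Thus every word of a complete derivation has one of the forms

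$$\mathrm{pin}_r,\qquad \mathrm{open}_r\ \mathrm{Run}_{r-1}\ \mathrm{tag}_{r,j},\qquad \mathrm{stem}\ \mathrm{Run}_k\ \mathrm{end}_y.$$

Conversely, any phrase of category $b_{r,0}$ can be extended by $\mathrm{Run}_r$. This is again an induction on $r$. The required specifiers are built with words of the second form, and the invariant licenses every move. So each $y\in Y$ occurs in a complete derivation.

*Lengths.* We claim that $\mathrm{Run}_r$ has $4x_{r+1}$ fewer letters than the sum of its standard lengths. For $r=0$ the shortfall is $8=4x_1$. For $r\ge1$ it is $N_r(4x_r-2x_r)=4x_{r+1}$. The letters appended to tag and end make up exactly the shortfall of the run before them.

Every word of $H_Y$ can therefore be recut into pieces of the standard lengths. Each piece is a morpheme of $G_k$ in the required role, and the skeleton is unchanged. Hence $w(H_Y)\subseteq w(G_k)$.

The root word of a sentence ends in its $y$, so $w(H_Y)$ grows strictly with $Y$. Adding strings to $Y$ one at a time gives a chain with $2^{4x_{k+1}}>\mathrm{tow}(k+2)$ members. Apply Lemma 3. □

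On these targets the learner of Theorem 2 makes at most $\mathrm{tow}(k+\log^*k+O(1))$ mind changes. The height of the tower is thus optimal up to an additive $\log^*k+O(1)$.

### 2.6. The Size of Examples

A *tell-tale* for a language $L$ in a class is a finite $D\subseteq L$ such that no $L'$ in the class satisfies $D\subseteq L'\subsetneq L$ (Angluin, 1980). Suppose a learner identifies the class, and guesses $L$ on every finite sequence from $L$ that includes a nonempty finite set $D$. Then $D$ must be a tell-tale, since otherwise the learner would fail on $L'$. So lower bounds on tell-tales apply to every learner.

For w-structures, tell-tales exist. A sublanguage of $w(G)$ has no greater rate or width, so by Corollary 1 only finitely many sublanguages are in the class, and one example excludes each proper one. But the size of these examples cannot be bounded effectively.

We use a result of Ibarra (1978). Consider nondeterministic finite automata with initial and accepting states, and with transitions $(p,x,n,q)$, where $x\in\{0,1\}$ is the letter read and $n\in\mathbb N$ is a weight. Let $R(A)$ be the set of pairs (input, total weight) of the accepting runs of $A$. Ibarra's theorem on transducers with unary output says that it is undecidable whether $R(A)=R(A')$. Hence inclusion is undecidable too.

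**Theorem 4.** Consider the class of languages $w(G)$, for $G$ a rigid, movement-free MTG over $\{a\}$. There is no computable function $f$ such that, for every such $G$, the language $w(G)$ has a tell-tale whose members have at most $f(G)$ vertices.

*Proof.* Give each automaton a new sole initial state $I$ and a new sole accepting state $T$. Add transitions of weight $0$ on a new letter $2$: from $I$ to each old initial state, from each old accepting state to $T$, and from $I$ to $T$. This makes $R(A)$ nonempty, and does not affect which inclusions hold.

Let $t$ be at least the number of transitions of $A$, and put $\Lambda=2t+5$. The grammar $G(A,t)$ contains

$$a^{x+1}::s_x\quad(x=0,1,2),\qquad a^4::I,$$

and, for the $e$-th transition $(p,x,n,q)$, the two items

$$a^{\Lambda(n+1)-e}::{=}p\ \ s_x{=}\ \ m_e,\qquad a^{e+4}::{=}m_e\ \ q.$$

Items of the last kind have distinct lengths between $5$ and $t+4$. Those of the preceding kind have lengths at least $t+5$, which are distinct modulo $\Lambda$. So the grammar is rigid.

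Complete derivations correspond to accepting runs. Take a run on $x_1\cdots x_r$ with total weight $n$. Its skeleton depends only on $r$. Its specifiers are the words $a^{x_i+1}$, and its root word has $4+\Lambda(n+r)+4r$ letters. Thus $w(G(A,t))$ is the image of $R(A)$ under an injection that depends only on $t$.

Suppose $f$ exists. Given $A$ and $A'$, form an automaton $C$ with $R(C)=R(A)\cup R(A')$, and choose $t$ large enough for both $A$ and $C$. Then $w(G(A,t))\subseteq w(G(C,t))$, with equality iff $R(A')\subseteq R(A)$.

Compute $n=f(G(C,t))$, and compare the finite sets $w_n(G(A,t))$ and $w_n(G(C,t))$. If they differ, the two languages differ. If they agree, then $w(G(A,t))$ contains a tell-tale for $w(G(C,t))$, so the two languages are equal. This decides inclusion, a contradiction. □

The bound in Lemma 4 depends on the width, which our learner reads from the arcs. We leave open whether word boundaries and the number of morphemes in each word suffice when the arcs are withheld as well.
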